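\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\id}{\mathbf{1}}

\title{A SHORT PROOF OF THE JIN--XU--ZHOU THEOREM\\ ON PORTFOLIO SELECTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a complete market, maximizing the expected value of a non-negative, strictly
concave utility with the Inada property is a static problem with one budget
constraint. Jin, Xu and Zhou characterized its well-posedness and found its
optimal solution under either of two hypotheses: the relative risk aversion
stays away from zero at infinity, or the elasticity of the distribution
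function of the pricing kernel stays away from zero at the origin. This paper
gives a short, self-contained proof of their theorem. The cost and the expected
utility of the Lagrangian candidate are written as integrals over wealth
levels, after which each hypothesis is used in a single comparison of
integrands. The comparison needs only a weaker, derivative-free condition on
the kernel. That condition is also shown to be necessary if the second half of
the theorem is to hold for all such utilities.
\end{abstract}

\section{Introduction}

Let $\xi$ be a random variable with values in $(0,\infty)$, the pricing kernel,
and let $a>0$ be an initial wealth. We study the problem
\begin{equation}\label{P}
\begin{array}{ll}
\text{Maximize} & Eu(X)\\
\text{subject to} & E[\xi X]=a,\quad X\ge 0.
\end{array}
\end{equation}
Throughout, the utility function $u:[0,\infty)\to[0,\infty)$ is strictly
increasing, strictly concave and differentiable on $(0,\infty)$, and it
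satisfies $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$. The supremum in
\eqref{P} is denoted by $V(a)$. The problem is \emph{well-posed} if
$V(a)<\infty$, and an \emph{optimal solution} is a feasible $X$ with
$Eu(X)=V(a)<\infty$.\footnote{A unique maximizer has a finite value in any
case. A feasible $X$ with $Eu(X)=\infty$ is unbounded, and its average with the
feasible multiple of $1/(1+\xi)$ is a second solution of infinite value.}
Random variables that agree almost surely are identified.

The Lagrange method proposes the following candidates, listed with their costs
and expected utilities:
\[
X_\lambda=(u')^{-1}(\lambda\xi),\qquad f(\lambda)=E[\xi X_\lambda],\qquad
g(\lambda)=Eu(X_\lambda),\qquad \lambda>0.
\]
Both $f$ and $g$ are non-increasing, with values in $(0,\infty]$. A root
$\lambda(a)$ of $f(\lambda)=a$ is a \emph{Lagrange multiplier}. Put
$F(t)=P(\xi\le t)$.

Jin, Xu and Zhou (2008), hereafter JXZ, showed by examples that the multiplier
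may be missing, and that \eqref{P} may be ill-posed even when it is present.
Their paper culminates in the following result.\footnote{We use the numbering
of arXiv:0709.4467.}

\begin{theo}[JXZ, Theorem 5.4]\label{main}
Let $u$ be twice differentiable on $(0,\infty)$.
\begin{itemize}
\item[\rm(i)] Suppose $\liminf_{x\to\infty}\bigl(-xu''(x)/u'(x)\bigr)>0$.
Then these four statements are equivalent:
\begin{itemize}
\item[\rm(a)] $V(a)<\infty$ for every $a>0$;
\item[\rm(b)] \eqref{P} has a unique optimal solution (for every $a>0$ or,
equivalently, for some $a>0$);
\item[\rm(c)] $g(1)<\infty$;
\item[\rm(d)] $g(\lambda)<\infty$ for some $\lambda>0$.
\end{itemize}
When they hold, $\lambda(a)$ exists for every $a>0$ and $X_{\lambda(a)}$ is the
optimal solution.
\item[\rm(ii)] Suppose $F$ is positive and differentiable for small $t>0$, with
$\liminf_{t\downarrow0}tF'(t)/F(t)>0$. Then $V(a)<\infty$ for every $a>0$ if
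and only if $f(\lambda)<\infty$ for some $\lambda>0$. In that case there is
$a_0\in(0,\infty]$ such that, for every finite $a\in(0,a_0]$, the multiplier
$\lambda(a)$ exists and $X_{\lambda(a)}$ is the unique optimal solution.
\end{itemize}
\end{theo}

The original proof rests on eleven earlier statements, one of which, the
necessity and sufficiency of the Lagrange condition, is quoted without proof.
For part (i) it turns the bound on risk aversion into a growth estimate for
$u'$, then for $(u')^{-1}$, then for $f$, and it reaches $g$ through the value
function. For part (ii) it integrates by parts inside a double Stieltjes
integral.

When $\xi$ is the density of a martingale measure, part (i) also follows from
the theory of Kramkov and Schachermayer (1999, 2003), under their weaker
condition of asymptotic elasticity less than one. That route uses the conjugacy
of the primal and dual value functions, together with growth estimates for the
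conjugate of $u$. For part (ii) we know of no proof other than the original.
Among later works, Biagini and Guasoni (2011) relax the problem when no
optimizer exists, Reichlin (2013) and Liang, Liu and Zhang (2021) allow
non-concave and state-dependent utilities, and Xu (2016) applies the results of
JXZ to rank-dependent utility.

Our proof starts from the remark that $X_\lambda$ reaches the wealth level $x$
exactly on the event $\{\xi\le u'(x)/\lambda\}$. Hence $f$ and $g$ are
integrals over $x$ whose integrands do not involve $(u')^{-1}$, and the two
halves of the theorem become two comparisons of these integrands:
\begin{itemize}
\item the hypothesis on $u$ bounds $g$ at a smaller argument in terms of $g$;
\item the hypothesis on $F$ bounds $g$ in terms of $f$ at the same argument.
\end{itemize}
The proof uses only calculus, monotone and dominated convergence, and Tonelli's
theorem. It needs no duality theorem, no necessary condition for optimality, no
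growth estimate for $(u')^{-1}$ and no integration by parts.

Section 2 proves two lemmas valid for all $u$ and $\xi$. Section 3 makes the
two comparisons and completes the proof, which covers Theorem 5.2 of JXZ as
well. Section 4, on which the proof does not depend, shows that our threshold
$a_0$ and our condition on the kernel cannot be improved.

\section{Lagrange Multiplier and Well-Posedness}

The derivative $u'$ is a continuous, strictly decreasing bijection of
$(0,\infty)$. So $X_\lambda$ decreases strictly and continuously from $\infty$
to $0$ as $\lambda$ runs through $(0,\infty)$. In particular there is at most
one multiplier for each $a$. The first lemma is standard; compare Lemma 2.1 of
JXZ.

\begin{lemma}\label{mult}
Suppose $f$ is finite somewhere. Let
$\lambda_0=\inf\{\lambda>0:f(\lambda)<\infty\}$ and
$a_0=f(\lambda_0+)\in(0,\infty]$. Then $\lambda(a)$ exists for every finite
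$a\in(0,a_0]$. Moreover, $a_0=\infty$ if $\lambda_0=0$, and $a_0=f(\lambda_0)$
if $\lambda_0>0$.
\end{lemma}

\begin{proof}
The last sentence follows from monotone convergence. By dominated convergence,
$f$ is continuous on $(\lambda_0,\infty)$ and $f(\infty)=0$. Now apply the
intermediate value theorem.
\end{proof}

Concavity supplies two pointwise inequalities. As $u'(X_\lambda)=\lambda\xi$,
every $X\ge0$ satisfies
\begin{equation}\label{tangent}
u(X)\le u(X_\lambda)+\lambda\xi(X-X_\lambda),\quad
\text{strictly where } X\ne X_\lambda.
\end{equation}
As $u(x)\ge xu'(x)$ for $x>0$,
\begin{equation}\label{chord}
u(X)\ge\lambda\xi X\quad\text{if } 0\le X\le X_\lambda;\qquad
\text{in particular } g(\lambda)\ge\lambda f(\lambda).
\end{equation}

\begin{lemma}\label{well}
The following are equivalent: $V$ is finite somewhere; $V$ is finite
everywhere; $g$ is finite somewhere. If they hold and $\lambda(a)$ exists, then
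$X_{\lambda(a)}$ is the unique optimal solution of \eqref{P}.
\end{lemma}

\begin{proof}
By \eqref{tangent}, $V(a)\le g(\lambda)+\lambda a$ for all $a,\lambda>0$. For
the equivalence it therefore suffices to show that
\begin{equation}\label{average}
V(a)<\lambda a\quad\Longrightarrow\quad f(\lambda)\le a
\ \text{ and }\ g(\lambda)\le V(a).
\end{equation}
Let $V(a)<\lambda a$. The function $t\mapsto E[\min(\xi X_\lambda,t)]$ is
continuous on $[0,\infty)$, vanishes at $0$ and tends to $f(\lambda)$. If
$f(\lambda)>a$, then $X=\min(X_\lambda,t/\xi)$ is feasible for some $t$, and
\eqref{chord} gives the contradiction $Eu(X)\ge\lambda a>V(a)$. So
$f(\lambda)\le a$. Then $X_\lambda+(a-f(\lambda))/\xi$ is feasible and
dominates $X_\lambda$, whence $g(\lambda)\le V(a)$.

Finally, let $V(a)<\infty$ and $f(\lambda)=a$. Then $X_\lambda$ is feasible, so
$g(\lambda)<\infty$. Taking expectations in \eqref{tangent} gives
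$Eu(X)<g(\lambda)$ for every other feasible $X$.
\end{proof}

\begin{remark}
The last paragraph is the classical verification argument. The idea of testing
$V(a)$ with a part of $X_\lambda$ and using $u(x)\ge xu'(x)$ comes from the
proof of Theorem 3.1 in JXZ.
\end{remark}

\section{Optimal Solution}

Let $G(t)=E[\xi\id_{\{\xi\le t\}}]$, the price of one unit of wealth paid on
the event $\{\xi\le t\}$. Since $\{X_\lambda\ge x\}=\{\xi\le u'(x)/\lambda\}$,
Tonelli's theorem gives the layer-cake formulas
\begin{equation}\label{layers}
f(\lambda)=\int_0^\infty G\Bigl(\frac{u'(x)}{\lambda}\Bigr)dx,\qquad
g(\lambda)=u(0+)+\int_0^\infty u'(x)F\Bigl(\frac{u'(x)}{\lambda}\Bigr)dx.
\end{equation}
Using $F\le1$ for the levels below $m$, we obtain
\begin{equation}\label{tail}
g(\lambda)\le u(m)+\int_m^\infty u'(x)F\Bigl(\frac{u'(x)}{\lambda}\Bigr)dx
\qquad\text{for every } m>0.
\end{equation}
The integrands can be compared under either of the following conditions.
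\begin{itemize}
\item[(A)] There are $k>1$, $\theta\in(0,1)$ and $M>0$ such that
$u'(kx)\le\theta u'(x)$ for all $x\ge M$.
\item[(B)] There are $K,\delta>0$ such that $tF(t)\le KG(t)$ for all
$t\in(0,\delta]$.
\end{itemize}
Condition (A) is condition (ii) in Proposition 5.2 of JXZ. A global version of
it appears in Karatzas, Lehoczky, Shreve and Xu (1991).

\begin{theo}\label{general}
The conclusions of Theorem \ref{main}{\rm(i)} hold under {\rm(A)}, and those of
Theorem \ref{main}{\rm(ii)} hold under {\rm(B)}. Neither $u''$ nor $F'$ is
required to exist.
\end{theo}

\begin{proof}
Assume (A). Apply \eqref{tail} at $\theta\lambda$ with $m=kM$, and substitute
$kx$ for $x$. Since $F$ is non-decreasing,
\[
g(\theta\lambda)\le u(kM)+k\int_M^\infty u'(kx)
F\Bigl(\frac{u'(kx)}{\theta\lambda}\Bigr)dx\le u(kM)+k\theta\,g(\lambda).
\]
If $g$ is finite at $\lambda$, it is thus finite at every $\theta^n\lambda$,
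and by monotonicity everywhere. So (c) and (d) are equivalent, and by
\eqref{chord} they make $f$ finite everywhere. Lemmas \ref{mult} and \ref{well}
then give (b) for every $a$, with solution $X_{\lambda(a)}$. Conversely, (b)
for one $a$ makes $V(a)$ finite, and by Lemma \ref{well} this is equivalent to
each of (a) and (d).

Assume (B). Apply \eqref{tail} with $m$ given by $u'(m)=\lambda\delta$, so that
$t=u'(x)/\lambda\le\delta$ for $x\ge m$:
\[
g(\lambda)\le u(m)+K\lambda\int_m^\infty G\Bigl(\frac{u'(x)}{\lambda}\Bigr)dx
\le u(m)+K\lambda f(\lambda).
\]
With \eqref{chord}, this shows that $f$ and $g$ are finite at the same points.
The criterion for well-posedness is now that of Lemma \ref{well}. When it is
met, Lemma \ref{mult} provides $a_0$ and $\lambda(a)$, and $X_{\lambda(a)}$ is
the unique optimal solution by Lemma \ref{well}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
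(i) Choose $c,M>0$ with $-xu''(x)\ge cu'(x)$ on $[M,\infty)$. Then $x^cu'(x)$
is non-increasing there, so $u'(2x)\le2^{-c}u'(x)$ for $x\ge M$. This is (A).

(ii) Choose $c,\delta>0$ with $tF'(t)\ge cF(t)$ on $(0,\delta]$. Then
$t^{-c}F(t)$ is non-decreasing there, so for $t\in(0,\delta]$
\[
G(t)\ge\frac t2\bigl(F(t)-F(t/2)\bigr)\ge\frac{1-2^{-c}}{2}\,tF(t).
\]
This is (B). In both cases Theorem \ref{general} applies.
\end{proof}

\begin{remark}
Theorem 5.2 of JXZ asserts that (b), for every $a$, is equivalent to (c) under
any of three hypotheses. Two of them are the bound on risk aversion and (A).
The third is that, for some $\theta\in(0,1)$ and $k>1$, one has
$(u')^{-1}(\theta y)\le k\,(u')^{-1}(y)$ for all small $y$. Setting $y=u'(x)$
and applying $u'$ turns this into (A). So Theorem \ref{general} contains that
result too.
\end{remark}

\begin{remark}
Implication \eqref{average} also yields part (i) under the Kramkov--Schachermayer
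condition that $xu'(x)\le\gamma u(x)$ for $x\ge M$, where $0<\gamma<1$. Indeed,
$x^{-\gamma}u(x)$ is then non-increasing on $[M,\infty)$, so
$u(2x)\le2^\gamma u(x)+u(2M)$ for all $x\ge0$, and
$V(2a)\le2^\gamma V(a)+u(2M)$. If $V$ is finite, it follows that
$V(2^n)/2^n\to0$. By \eqref{average}, $g$ is finite everywhere, and the proof
ends as above. The role of sublinear growth of $V$ was recognized by Kramkov
and Schachermayer (2003).
\end{remark}

\section{Non-Attainability and Ill-Posedness}

The proof of Theorem \ref{main} is complete, and we turn to its limits. First,
the number $a_0$ of Lemma \ref{mult} is the exact threshold for the existence
of an optimal solution. This is the known necessity of the Lagrange condition
(Theorem 1.1 in JXZ), which here comes out as a consequence of
\eqref{average}.

\begin{prop}
If \eqref{P} is well-posed and $a>a_0$, then it has no optimal solution.
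\end{prop}

\begin{proof}
By Lemma \ref{well} and \eqref{chord}, $f$ is finite somewhere, so $a_0$ is
defined. Since $a_0<\infty$, Lemmas \ref{mult} and \ref{well} give
$\lambda_0>0$, $f(\lambda_0)=a_0$ and $g(\lambda_0)=V(a_0)$. By
\eqref{average}, $\lambda_0\le V(b)/b$ for all $b>0$. Mixing feasible solutions
shows that $V$ is concave. Thus $V(b)-\lambda_0b$ is concave and non-negative
on $(0,\infty)$, and therefore non-decreasing. A feasible $X$ for the budget
$a$ differs from $X_{\lambda_0}$, so by \eqref{tangent}
\[
Eu(X)<V(a_0)+\lambda_0(a-a_0)\le V(a).\qedhere
\]
\end{proof}

Second, JXZ note in their Remark 5.4 that the differentiability of $F$ could be
dispensed with, but they do not formulate a replacement. The next result and
Theorem \ref{general} show that (B) describes exactly the kernels for which
part (ii) holds for every utility function.

\begin{prop}
If {\rm(B)} fails, there is a utility function, infinitely differentiable on
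$(0,\infty)$, for which $f(1)<\infty$ and yet $V(a)=\infty$ for every $a>0$.
\end{prop}

\begin{proof}
For $n\ge1$ choose $t_n\in(0,1/n]$ with $t_nF(t_n)>2^nG(t_n)$; in particular
$F(t_n)>0$. Let $\varphi$ be smooth and non-increasing, equal to $1$ on
$[0,1/2]$ and to $0$ on $[1,\infty)$. Define
\[
I(y)=e^{-y}+\sum_{n\ge1}\frac{\varphi(y/t_n)}{t_nF(t_n)},\qquad y>0.
\]
The sum is locally finite, so $I$ is smooth. Also $I'<0$, $I(0+)=\infty$, and
$I(y)=e^{-y}$ for $y\ge1$. In particular $I^{-1}(z)=-\ln z$ for small $z$.
Hence $u(x)=\int_0^xI^{-1}(z)\,dz$ is finite and is a smooth utility function
with $(u')^{-1}=I$. We have
\[
f(1)\le E[\xi e^{-\xi}]+\sum_{n\ge1}\frac{G(t_n)}{t_nF(t_n)}\le2.
\]

Let $n\ge2$. Then $F(t_n)-F(t_n/2)\le2G(t_n)/t_n\le F(t_n)/2$. On the interval
$[I(t_n),I(t_n/2)]$ we have $u'(x)\ge t_n/2$, and so
$u'(x)F(u'(x))\ge t_nF(t_n)/4$. This interval has length at least
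$1/(t_nF(t_n))$, so it contributes at least $1/4$ to the integral for $g(1)$ in
\eqref{layers}. Since $I(t_n)\to\infty$, that integral diverges. Therefore
$V(f(1))\ge g(1)=\infty$, and $V$ is infinite everywhere by Lemma \ref{well}.
\end{proof}

\section{Concluding Remarks}

For any utility function and kernel as in Section 1, Problem \eqref{P} is
well-posed exactly when $g$ is finite somewhere, and it is then solvable
exactly for the budgets in the range of $f$. The hypotheses of Theorem
\ref{main} serve only to locate the sets where $f$ and $g$ are finite.
Integration over wealth levels does this with one inequality for each
hypothesis. It also shows what the hypothesis on the kernel is for: by (B), for
small $t$, the mean state price on the event $\{\xi\le t\}$ must be at least a
fixed fraction of $t$ whenever that event has positive probability.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

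\item \textsc{S. Biagini and P. Guasoni} (2011), Relaxed utility maximization
in complete markets, \emph{Math. Finance} 21(4).

\item \textsc{H. Jin, Z.Q. Xu and X.Y. Zhou} (2008), A convex stochastic
optimization problem arising from portfolio selection, \emph{Math. Finance} 18,
pp.~171--183; arXiv:0709.4467.

\item \textsc{I. Karatzas, J.P. Lehoczky, S.E. Shreve and G.-L. Xu} (1991),
Martingale and duality methods for utility maximization in an incomplete
market, \emph{SIAM J. Control Optim.} 29, pp.~702--730.

\item \textsc{D. Kramkov and W. Schachermayer} (1999), The asymptotic
elasticity of utility functions and optimal investment in incomplete markets,
\emph{Ann. Appl. Probab.} 9, pp.~904--950.

\item \textsc{D. Kramkov and W. Schachermayer} (2003), Necessary and sufficient
conditions in the problem of optimal investment in incomplete markets,
\emph{Ann. Appl. Probab.} 13, pp.~1504--1516.

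\item \textsc{Z. Liang, Y. Liu and L. Zhang} (2021), A framework of
state-dependent utility optimization with general benchmarks,
arXiv:2101.06675.

\item \textsc{C. Reichlin} (2013), Utility maximization with a given pricing
measure when the utility is not necessarily concave, \emph{Math. Financ. Econ.}
7, pp.~531--556.

\item \textsc{Z.Q. Xu} (2016), A note on the quantile formulation,
\emph{Math. Finance} 26, pp.~589--601; arXiv:1403.7269.

\end{list}

\end{document}
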